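# Partition-Merge across Label Scales: Approximation Schemes for Planar MRFs with Concave Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAP inference in pairwise Markov random fields on planar graphs with arbitrary node costs, where an edge $uv$ pays $w_{uv}\,\rho(x_u,x_v)^\gamma$ and $\rho$ is any metric on the labels. For every $\gamma<1$ we give a deterministic polynomial-time algorithm whose energy is within a factor $1+\delta$ of the minimum. There is no restriction on the number of labels, the dimension of $\rho$, the range of its distances, the degrees or the weights. The result covers all ultrametrics, and the penalties $\|a-b\|^\gamma$ in every normed space. For $\gamma=1$, which is general metric labeling, we give a scheme that runs in quasi-polynomial time when the weights are polynomially bounded. For every $\gamma>1$, approximation within a polynomial factor is NP-hard.

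## 1 Introduction

Blondel, Jung, Kohli and Shah [1] introduced Partition-Merge, which cuts a graph into pieces, solves each piece and joins the answers. On graphs of polynomial growth, it loses a $\delta$ fraction of the total strength of all edges.

In image analysis and spatial statistics, a good assignment varies little across most edges. Its energy can then be far below this loss. The guarantee one wants is an error that is small compared with the energy of the MAP assignment itself.

**Summary of results.** We obtain such a guarantee on all planar graphs. Suppose the edge costs are Hölder continuous, with exponent $\gamma<1$, in some metric $\rho$ on the labels. We find in polynomial time an assignment whose energy exceeds that of any assignment $x$ by at most
$$\delta\sum_{uv\in E} w_{uv}\,\rho(x_u,x_v)^\gamma .$$
Edges on which $x$ is constant add nothing to the error. Exponents below one are the usual model for gradients of natural images [18].

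We also locate the limit of approximation schemes. They exist at $\gamma=1$ in quasi-polynomial time, and the problem is hard to approximate for every $\gamma>1$.

Two limitations should be stated. We do not obtain polynomial time at $\gamma=1$. Also, our algorithms are centralized, and the degree of the polynomial grows quickly with $1/\delta$.

### Related work and our contributions

Partitioning in the style of Baker [3] or of [1] loses a fraction of the weight of the whole graph. Relative guarantees for planar cut problems have needed more. Examples are the scheme for multiway cut [4], the bicriteria scheme for bisection [13], and the quasi-polynomial algorithm for sparsest cut [8]. Low-treewidth embeddings [20] give schemes for problems defined by distances in the graph. These results do not treat arbitrary node costs or a metric on the labels.

**MAP inference.** On general graphs, expansion moves give a factor 2 for the Potts model [5]. Linear programming gives a constant factor for ultrametrics and $O(\log|\Sigma|)$ for general metrics on a label set $\Sigma$ [17, 12]. No constant factor is possible for general metrics unless P = NP [7].

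On planar graphs, the special case of 0-extension has a constant-factor approximation [6]. Unrestricted edge costs are inapproximable even with three labels [21].

Our main contribution is to handle label distances that span any number of scales in any dimension, with a total loss of only $\delta$.

**Sources of the method.** Solving for groups of nearby labels and then fusing the answers is due to Kumar and Koller [19] and Delong et al. [10], who obtain constant factors. We make each intermediate answer nearly optimal on *every region at once*. We then sum the errors over scales, as in Assouad's treatment of snowflake metrics [2].

The partition step combines the tripod decomposition of [11, 24] with a charging argument modelled on Mitchell's guillotine subdivisions [23]. The case $\gamma=1$ uses the idea of Voronoi separators [22] and Räcke's duality between lengths and loads [25].

**Organization.** Section 2 fixes notation, Section 3 gives the algorithm, and Section 4 states the results. Sections 5 and 6 contain the proofs, and Section 7 concludes.

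## 2 Setup

**Graphs.** Let $G=(V,E)$ be a simple planar graph with $n$ vertices. For $U\subseteq V$, let $E(U)$ be the set of edges with both ends in $U$, and $\partial U$ the set with exactly one. The weight of a set of edges is the sum of its weights. We use the following theorem.

**Fact 1** (Klein, Plotkin and Rao [16]). *There is an absolute constant $\beta$ with the following property. For every planar graph with edge lengths $\ell_e\ge0$ and every $\Delta>0$, there is a random partition of the vertices such that any two vertices in one part are at distance at most $\Delta$ in the graph, and each edge $e$ is cut with probability at most $\beta\ell_e/\Delta$.*

**Pairwise model and MAP.** Let $\Sigma$ be a finite set of labels. The MAP problem is to minimize the energy
$$\mathcal E(x)=\sum_{v\in V}c_v(x_v)+\sum_{e=uv\in E}\theta_e(x_u,x_v),\qquad x\in\Sigma^V .$$
This is $-\mathcal H(x)$ in the notation of [1]. The tables $c_v$ and $\theta_e$ have rational entries of either sign, and $N$ is the length of the input. We write $\mathcal E_U(x)$ for the sum of the terms indexed by $U$ and $E(U)$.

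**Label metrics.** Let $\rho$ be a rational metric on $\Sigma$, and let $\gamma\in(0,1]$ be a fixed rational number. Then $d=\rho^\gamma$ is also a metric.

**Definition 1.** The model is *$\gamma$-Hölder* with rational weights $w_e\ge0$ if, for all edges and labels,
$$|\theta_e(a,b)-\theta_e(a',b')|\le w_e\big(d(a,a')+d(b,b')\big).\tag{1}$$
The *variation* of $x$ is $S(x)=\sum_{e=uv}w_e\,d(x_u,x_v)$.

The main example is
$$c_v\ge0,\qquad \theta_e(a,b)=w_e\,\rho(a,b)^\gamma ,\tag{2}$$
for which $S(x)\le\mathcal E(x)$. Irrational entries in (2) may be rounded to within $\delta w_e\min_{a\ne b}d(a,b)$. Condition (1) then holds with weights $3w_e$, so rounding affects only constants.

## 3 The Algorithm

The algorithm has two steps. The first is a routine for arbitrary planar models, whose error depends on which edges change label but not on how far the label moves. The second applies this routine at each scale of the label metric.

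**Step 1. Partition (the routine $\mathrm{Solve}_\eta$).** The input is any pairwise model on a planar graph, and a number $\eta\in(0,1)$. Put $m=\lceil3/\eta\rceil$ and $\omega_e=\max\theta_e-\min\theta_e$. Scale the energy so that every $\omega_e$ is an integer.

Add vertices and edges with zero tables until $G$ is a simple plane triangulation with at least four vertices. Let $T$ be its barycentric subdivision. The *nodes* of $T$ are the vertices, edges and faces of $G$, and two nodes are adjacent when they are incident. The graph $T$ is again a plane triangulation.

Give each dual edge the length $\omega_e$. Fix a face $f_0$ and a shortest-path tree of the dual rooted at $f_0$. Let $h(f)$ be the distance from $f_0$ to $f$. We use two kinds of curves in $T$.

- The *descent* from a face follows the tree to $f_0$, alternating between faces and edges. The descent from a vertex or an edge first steps to an incident face with least $h$, and then follows the tree. A tree edge steps to its parent face.
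- For an integer $t\ge1$, let $E_t$ be the set of edges with exactly one incident face satisfying $h(f)<t$. This is a cut in the dual, so it is an edge-disjoint union of simple cycles of $G$. Fix such a decomposition for each distinct set $E_t$. Its cycles, viewed in $T$, are the *rings at height $t$*.

A *block* is a subpath of a descent or of a ring, possibly a single node. A *record* is a list of at most $4m+20$ blocks, each marked either as *paid* or with a label. Every vertex in a record must lie on a labelled block, and all labelled blocks through it must agree. A record therefore determines a set $X$ of nodes, a label for each vertex in $X$, and a set of *paid edges*, namely those on its paid blocks.

A *state* consists of at most three disjoint records and a component $U$ of what remains of $T$ after their nodes are deleted. A new record with node set $\emptyset\ne X\subseteq U$ is *legal* if:

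1. both ends of every unpaid edge in $X$ are labelled by the new record or by those of the state;
2. every component of $U-X$ is adjacent to at most three of these records.

The value of the state is the minimum, over legal records, of
$$\sum_{v\in X\cap V}c_v+\sum_{\substack{e\in X\cap E\\ \text{unpaid}}}\theta_e+\sum_{\substack{e\in X\cap E\\ \text{paid}}}\max\theta_e+\sum_{U'}\mathrm{value}(U').\tag{3}$$
The first two sums are evaluated at the recorded labels. The last runs over the components $U'$ of $U-X$, each taken with its adjacent records. An empty minimum is $+\infty$.

The routine starts from the record $\{f_0\}$ and computes values by dynamic programming. It returns the labels used by an optimal sequence of choices.

**Step 2. Merge (across scales).** Now let the model be $\gamma$-Hölder with $\gamma<1$. Put
$$A=2+\frac{2\beta}{1-2^{1-1/\gamma}},\qquad L=\lceil 34A/\delta\rceil,\qquad \eta=2^{-L-3}.$$
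Let $r_*$ be a power of two smaller than every positive value of $d$. We try all choices of two parameters:

- a shift $s\in\{0,\dots,L-1\}$;
- a power of two $\tilde S$, from a range that contains a value in $[S(x),2S(x)]$ for every $x$ with $S(x)>0$.

Set $r_i=2^{iL-s}r_*$ for $0\le i\le I$. Here $I\geq1$ is large enough that $r_I\ge\max d$ for every shift. Let
$$B_i(a)=\{b\in\Sigma:d(a,b)\le r_i\},\qquad \sigma=\frac{\delta\tilde S}{4nI}.$$
Call an edge *$i$-heavy* if $w_er_i>2n\tilde S$. An $(i-1)$-heavy edge is also $i$-heavy.

For every level $i$ and label $a$, we build an assignment $y_i^a$ of the *whole* graph. All its labels will be within $d$-distance $2r_i$ of $a$. Let $y_0^a$ be constantly $a$. For $i\ge1$, start from $y=y_{i-1}^a$ and proceed as follows.

1. Form an auxiliary model with labels $B_i(a)\cup\{*\}$. At a vertex $v$, the auxiliary label $b$ stands for the true label $y_{i-1}^b(v)$, and $*$ stands for $y(v)$. The costs are those of the true labels.
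2. On each $(i-1)$-heavy edge, add a penalty for unequal auxiliary labels that exceeds the whole range of $\mathcal E$.
3. Run $\mathrm{Solve}_\eta$. If the resulting true assignment has energy below $\mathcal E(y)-\sigma$, replace $y$ by it and return to 1. Otherwise set $y_i^a=y$.

All labels used are within $r_i+2r_{i-1}\le2r_i$ of $a$, as required.

We also compute the best assignment with $S(x)=0$. Such an assignment is constant on each component formed by the edges of positive weight, and the remaining edges have constant tables. The components can therefore be optimized separately. The output $\hat x$ is the best of this assignment and all the assignments $y_I^a$.

**Computation cost.** There are $O(n)$ distinct sets $E_t$, and hence polynomially many blocks. So there are $(n|\Sigma|)^{O(m)}$ records and states, and $\mathrm{Solve}_\eta$ takes time $N^{O(1/\eta)}$. The number of levels and the number of choices of $\tilde S$ can be taken polynomial in $N$. Lemma 2 shows that each loop ends after polynomially many calls.

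## 4 Main results

### 4.1 Concave penalties

**Theorem 1.** *Let $G$ be planar and $\gamma,\delta\in(0,1)$. On a $\gamma$-Hölder model, the algorithm of Section 3 runs in time $N^{K}$, where $K=2^{O(1/(\delta(1-\gamma)))}$. Its output has the following properties.*

*(a) For every $x\in\Sigma^V$, we have $\mathcal E(\hat x)\le\mathcal E(x)+\delta S(x)$.*

*(b) For the model (2), with any metric $\rho$, we have $\mathcal E(\hat x)\le(1+\delta)\min_x\mathcal E(x)$.*

### 4.2 Linear and convex penalties

The formula (2) defines a model for every $\gamma>0$.

**Theorem 2.** *Consider the model (2) on planar graphs.*

*(a) Let $\gamma=1$, and let $W$ be the ratio of the largest weight to the smallest positive weight. For any metric $\rho$, a $(1+\delta)$-approximation can be found in time $\exp\big(O(\log^5(NW)/\delta)\big)$.*

*(b) For every $\gamma>1$ there is $c>0$ such that approximation within a factor $n^c$ is NP-hard. This holds with unit weights and labels in Euclidean space $\mathbb R^6$.*

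### 4.3 Discussion of results

Theorem 1(b) applies to every ultrametric $d$, because $d^2$ is again a metric. It thus covers label hierarchies of any depth and branching. It also covers $\|a-b\|^\gamma$ for patches or feature vectors of any dimension, and the truncated versions of these penalties.

Theorem 1(a) does not need the edge costs to be symmetric or to share a common form. Its error term does not involve the node costs.

Polynomial growth cannot replace planarity here. The $k\times k\times2$ grid has a $K_k$ minor. Zero weights delete edges and large weights contract them. The Potts model on these grids therefore contains multiway cut on general graphs, which is APX-hard [9].

## 5 Proof of Theorem 1: concave penalties

**Error of the partition step.** The following lemma is proved at the end of this section.

**Lemma 1.** *For every pairwise model on a planar graph, the output $z'$ of $\mathrm{Solve}_\eta$ satisfies*
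$$\mathcal E(z')\le\mathcal E(z)+\eta\sum_{e=uv:\ z_u\ne z_v}\omega_e\qquad\text{for every assignment } z.$$

**Stability of the merged assignments.** Fix a level $i\ge1$ and a label $a$. For an auxiliary assignment $z$, let $\bar z$ be the true assignment it stands for. Let $\mathrm{cut}(z)$ be the set of edges whose ends have different auxiliary labels. Call $z$ *admissible* if $\mathrm{cut}(z)$ contains no $(i-1)$-heavy edge.

**Lemma 2.** *The loop for $y_i^a$ makes at most $2+8n^2|E|I/\delta$ calls. When it ends, every admissible $z$ satisfies*
$$\mathcal E(y_i^a)\le\mathcal E(\bar z)+r_{i-1}\,w(\mathrm{cut}(z))+\sigma.\tag{4}$$

*Proof.* Any two true labels in the auxiliary model are within distance $4r_i$. By (1), an edge that is not $(i-1)$-heavy has $\omega_e\le8r_iw_e$, so $\eta\omega_e\le r_{i-1}w_e$.

Apply Lemma 1 with $z\equiv *$. It shows that the output $z'$ pays no penalty, so $z'$ is admissible. Applying Lemma 1 with any admissible $z$ gives
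$$\mathcal E(\bar z')\le\mathcal E(\bar z)+r_{i-1}w(\mathrm{cut}(z)).\tag{5}$$
At the last call, $\mathcal E(\bar z')\ge\mathcal E(y_i^a)-\sigma$. This proves (4).

By induction, every value of $y$ in the loop equals $\bar z$ for an admissible $z$ that does not use $*$. Indeed, substituting one admissible assignment for $*$ in another preserves admissibility.

Let $\mathcal E_0$ be the least energy of any such $\bar z$. By (5), after the first replacement we have $\mathcal E(y)\le\mathcal E_0+2n\tilde S|E|$. Each later replacement gains more than $\sigma$, and the energy never falls below $\mathcal E_0$. The bound on the number of calls follows. ∎

**Near-optimality on every region.** Fix an assignment $x$ with $S(x)\le\tilde S$, and write $d_e=d(x_u,x_v)$ for $e=uv$. Define
$$p_j(e)=\min\{1,\ 2\beta(d_e/r_j)^{1/\gamma}\},\qquad \varepsilon_i(e)=17\sum_{j<i}r_j\,p_j(e).$$

**Lemma 3.** *For every level $j$, every $U\subseteq V$ has a random partition with three properties:*

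- *$d(x_u,x_v)\le r_j$ whenever $u$ and $v$ lie in one part;*
- *each $e\in E(U)$ is cut with probability at most $p_j(e)$;*
- *no $j$-heavy edge of $E(U)$ is cut.*

*Proof.* Apply Fact 1 to $G[U]$ with $\Delta=r_j^{1/\gamma}/2$. Give $j$-heavy edges length $0$, and give every other edge $e$ the length $d_e^{1/\gamma}=\rho(x_u,x_v)$. The last two properties follow.

A $j$-heavy edge has $w_ed_e\le\tilde S<w_er_j/(2n)$, so $d_e<r_j/(2n)$. The heavy edges of a simple path therefore have total $\rho$-length at most $n(r_j/2n)^{1/\gamma}\le r_j^{1/\gamma}/2$. By the triangle inequality for $\rho$, vertices $u,v$ in one part satisfy $\rho(x_u,x_v)\le r_j^{1/\gamma}$. ∎

The next lemma is the centre of the argument. The assignment $y_i^a$ was computed without knowing where labels near $a$ should be used. It nevertheless competes with $x$ on every region where $x$ uses such labels, up to a boundary term at scale $r_i$.

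**Lemma 4.** *Let $U\subseteq V$ be nonempty. Suppose that $x_v\in B_i(a)$ for all $v\in U$, and that $\partial U$ contains no $i$-heavy edge. Then*
$$\mathcal E_U(y_i^a)\le\mathcal E_U(x)+5r_i\,w(\partial U)+\sum_{e\in E(U)}w_e\varepsilon_i(e)+i|U|\sigma .$$

*Proof.* We use induction on $i$. For $i=0$, both $x$ and $y_0^a$ are constantly $a$ on $U$.

Let $i\ge1$, and write $r=r_{i-1}$ and $y=y_i^a$. Take the partition $U_1,\dots,U_k$ of Lemma 3 at level $i-1$, and let $C\subseteq E(U)$ be the set of edges it cuts. For each $j$, pick a label $b_j$ that $x$ uses on $U_j$. Then $b_j\in B_i(a)$, and $x$ maps $U_j$ into $B_{i-1}(b_j)$.

Let $z$ equal $b_j$ on $U_j$ and $*$ outside $U$. Then $\mathrm{cut}(z)\subseteq\partial U\cup C$, and this set has no $(i-1)$-heavy edge. So (4) applies.

The assignments $y$ and $\bar z$ agree outside $U$. By (1), their costs on an edge of $\partial U$ differ by at most $4r_iw_e$. Cancelling the common terms in (4) gives
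$$\mathcal E_U(y)\le\mathcal E_U(\bar z)+(4r_i+r)\,w(\partial U)+r\,w(C)+\sigma.\tag{6}$$

For $v\in U_j$ we have $d(\bar z_v,x_v)\le d(\bar z_v,b_j)+d(b_j,x_v)\le3r$. Using (1) on the edges of $C$,
$$\mathcal E_U(\bar z)\le\sum_j\mathcal E_{U_j}\big(y_{i-1}^{b_j}\big)+\sum_{e=uv\in C}\theta_e(x_u,x_v)+6r\,w(C).\tag{7}$$

Each $\partial U_j$ lies in $\partial U\cup C$, so the induction hypothesis applies to $U_j$ and $b_j$. Also $\sum_jw(\partial U_j)=w(\partial U)+2w(C)$. Substituting into (7) and then (6),
$$\mathcal E_U(y)\le\mathcal E_U(x)+(4r_i+6r)\,w(\partial U)+17r\,w(C)+\sum_{e\in E(U)}w_e\varepsilon_{i-1}(e)+i|U|\sigma .$$
Since $L\ge3$, we have $6r\le r_i$. The only random quantity left is $w(C)$, whose expectation is at most $\sum_{e\in E(U)}w_ep_{i-1}(e)$. Taking expectations proves the lemma. ∎

**Completing the proof of Theorem 1.** Fix $x$. The case $S(x)=0$ is solved exactly. Otherwise, consider a choice of $\tilde S$ in $[S(x),2S(x)]$. Lemma 4 with $U=V$ and $i=I$ gives
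$$\mathcal E(y_I^a)\le\mathcal E(x)+\sum_ew_e\varepsilon_I(e)+\tfrac{\delta}{2}S(x).$$

As $s$ and $j$ vary, the radii $r_j$ are distinct powers of two. For any $t\ge0$, summing over all powers of two $r$ gives
$$\sum_r r\min\{1,2\beta(t/r)^{1/\gamma}\}\le\sum_{r\le t}r+2\beta t\sum_{r>t}(t/r)^{1/\gamma-1}\le At .$$
This is the only place where $\gamma<1$ is needed.

Averaging over the $L$ shifts, some shift has
$$\sum_ew_e\varepsilon_I(e)\le\frac{17A}{L}S(x)\le\frac{\delta}{2}S(x).$$
This proves (a). Part (b) follows because $S(x)\le\mathcal E(x)$. Finally, $A=O(1/(1-\gamma))$ and $1/\eta=2^{L+3}$, which gives the running time. ∎

**Proof of Lemma 1.** Any complete sequence of choices in (3) partitions the nodes of $T$ into records. Each vertex is labelled once, and each edge is charged at least its true cost. So the energy of the output is at most the computed value.

Fix $z$, and call an edge *red* if its ends have different labels under $z$. We construct legal choices whose labels agree with $z$ and whose set $F$ of paid edges satisfies
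$$\omega(F)\le\frac3m\,\omega(\text{red edges}).\tag{8}$$
These choices have value at most $\mathcal E(z)+\omega(F)$, which proves the lemma.

We create records one at a time, starting with $\{f_0\}$. Let $Z$ be the union of those created so far. Each new record will be connected, will lie in one component $U$ of $T-Z$, and will be adjacent to every earlier record adjacent to $U$.

It follows that $Z$ is connected. It also follows that the records adjacent to any one component are pairwise adjacent. There are at most three of them, since four together with the component would form a $K_5$ minor. So the second condition for legality always holds.

*Escape paths.* Fix a component $U$. Call an edge $e\in U$ *exposed* if it lies on a ring $R\not\subseteq U$ along which one can walk from $e$ and leave $U$ after meeting fewer than $m$ further red edges.

The *escape path* of a node $q\in U$ follows the descent from $q$. It stops when it reaches $Z$. If it first reaches an exposed edge other than $q$, it turns there and follows such a ring into $Z$. The edges in $U$ on its descending part, other than $q$ and the turning edge, are said to be *passed*. No passed edge is exposed.

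Let $X_1,\dots,X_k$, with $k\le3$, be the records adjacent to $U$. Give the nodes of $X_j$ colour $j$. Give each node of $U$ the colour of the record in which its escape path ends.

**Claim 1.** *Some clique of $T$ with $k$ nodes meets $U$ and has all $k$ colours.*

*Proof.* For $k=1$, take any node of $U$. For $k=2$, take a change of colour on a path from $X_1$ through $U$ to $X_2$.

For $k=3$, take a cycle made of three nonempty paths, one in each $X_j$. Let $D$ be the closed disc it bounds that contains $U$. Each $X_j\cap D$ is connected, because $X_j$ meets the cycle only in its own path.

Both $U$ and a new point placed outside $D$ can be joined to all three sets $X_j\cap D$. Since $K_{3,3}$ is not planar, no other component of $T-(X_1\cup X_2\cup X_3)$ in $D$ is adjacent to all three. For the same reason, no face of $T$ in $D$ has a corner in each.

Give every such other component the colour of one record adjacent to it. Sperner's lemma now gives a triangle in $D$ with three colours. By the previous paragraph, this triangle meets $U$. ∎

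Take the escape paths of the nodes of this clique that lie in $U$. Call a ring *thin* if it lies entirely in $U$ and has fewer than $m$ red edges. If none of these paths passes an edge of a thin ring, let $X$ be the set of their nodes in $U$.

Otherwise, choose a thin ring $R$ containing a passed edge, with its height $t$ as small as possible.

**Claim 2.** *Every node of the clique lies in $U$, and its escape path meets $R$. After first meeting $R$, that path passes no edge of a thin ring.*

*Proof.* Suppose the path from the clique node $q$ passes $e\in R$, going from the face $f^+$ to the face $f^-$. Then $h(f^-)<t\le h(f^+)$, and the closed curve $R$ separates these two faces.

The descent from $f^-$ avoids $R$, so $f_0$ is on the side of $f^-$. The connected set $Z$ is disjoint from $R$ and contains $f_0$, so it is on that side too.

Every node of $R$ is incident with a face having $h<t$. Hence the part of the descent before $e$ avoids $R$, and $q$ lies strictly on the side of $f^+$. The other clique nodes are adjacent to $q$, so they lie on that side or on $R$. They are therefore not in $Z$, so they belong to $U$. Their escape paths end in $Z$ and must meet $R$.

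After a node of $R$, a descent visits only faces with $h<t$. Any edge it then passes lies only on rings of height less than $t$. None of these is thin, by the choice of $t$. If a path first meets $R$ after turning, it passes no further edges. ∎

In this second case, let $X$ consist of $R$ and the nodes of $U$ that follow the first meeting with $R$ on each path. In both cases $X$ is connected and adjacent to $X_1,\dots,X_k$.

Mark as paid the descending parts that were kept, leaving out starting nodes and turning edges. The paid edges are then exactly the passed edges that were kept. Add to $X$ every end of an unpaid edge of $X$ that lies in $U$. This adds at most eight vertices. Label the vertices of $X$ according to $z$.

The set $X$ consists of at most three paid blocks, at most eleven single nodes, and at most four ring pieces with at most $m$ red edges each. Each ring piece splits into at most $m+1$ blocks on which $z$ is constant. So $X$ is a legal record. We continue until $Z$ is all of $T$.

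*Charging.* Fix a height $t$ and a ring $R$ at that height, with $k_R$ red edges. While $R$ is disjoint from $Z$, put $\Phi=k_R$. Afterwards put
$$\Phi=\sum_J\max\{0,\ k_J-m\},$$
where $J$ runs over the components of $R-Z$ and $k_J$ counts the red edges in $J$. Adding a node to $Z$ never increases $\Phi$.

Suppose a new record pays for an edge $e\in R$, and add $e$ to $Z$ first. There are two cases.

- If $R\subseteq U$, then $R$ is not thin, so $k_R\ge m$. Hence $\Phi$ falls by at least $m$.
- If $R\not\subseteq U$, then $e$ is not exposed, so its component of $R-Z$ has at least $m$ red edges on each side of $e$. Again $\Phi$ falls by at least $m$.

So at most $k_R/m$ records pay for an edge of $R$. Each pays for at most three, because a descent passes at most one edge of $E_t$.

Paid edges belong to the shortest-path tree, so each lies in exactly $\omega_e$ of the sets $E_t$. Every edge lies in at most $\omega_e$ of them. Therefore
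$$\omega(F)=\sum_t|F\cap E_t|\le\frac3m\sum_t|\{e\in E_t: e\text{ is red}\}|\le\frac3m\,\omega(\text{red edges}).$$
This is (8). ∎

## 6 Proof of Theorem 2: linear and convex penalties

For part (a), delete the edges of weight zero and treat the components separately. After scaling, we may assume that $G$ is connected and $1\le w_e\le W$.

**Separators made of few paths.** A path in a rooted forest is *vertical* if it joins a vertex to one of its ancestors. We use two published results.

- For any rooted spanning tree of a connected planar graph, the vertices can be partitioned into vertical paths whose contraction leaves a graph of treewidth at most 8 [11].
- A planar graph with no $t\times t$ grid minor has treewidth $O(t)$ [26].

**Lemma 5.** *Given a spanning forest of $G$ with $k$ rooted trees, there are $O(\sqrt k)$ vertical paths whose deletion leaves components with at most $n/2$ vertices.*

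*Proof.* Extend the forest to a spanning tree by adding $k-1$ edges, and take the partition into paths quoted above. Split these paths at the added edges. Each piece is a union of at most two vertical paths of the forest, and at most $2k$ pieces come from paths that were split.

Contracting all pieces gives a planar graph $H$. Deleting at most $2k$ of its vertices leaves treewidth at most 8. A $10t\times10t$ grid contains $t^2$ disjoint grids of treewidth 10, so it can be a minor of $H$ only if $t^2\le2k$. Thus $H$ has treewidth $O(\sqrt k)$. Weight each piece by its number of vertices. Some bag of an optimal tree decomposition is then the required separator. ∎

**Portal cuts.** A *portal cut* consists of:

- a set $P\subseteq V$ and a set $F\subseteq E$, such that each component of $G-F-P$ has at most $n/2$ vertices;
- for each $e\in F$, a path $\pi_e$ from one end of $e$ to a vertex $p(e)\in P$.

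The *load* of an edge $f$ is $\sum_{e\in F:\,f\in\pi_e}w_e$.

**Lemma 6.** *Let $\eta\in(0,1)$, and let $\ell\ge0$ be edge lengths with $\sum_e w_e\ell_e=1$. There is a portal cut with $|P|=O(\log^2(nW)/\eta)$ and $\sum_f\mathrm{load}(f)\,\ell_f\le\eta$.*

*Proof.* Add $1/w(E)$ to every length, which can only increase the sum to be bounded. All lengths now lie in $[1/w(E),2]$. Regard each edge as a segment of its length. Define a measure with density $w_e$ on $e$ and an atom $1/n$ at each vertex. Its total mass is 3.

Fix $\lambda\le1/2$. For a vertex $v$, let $r(v)$ be the least radius at which the closed ball around $v$ has mass at least $\lambda$. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. Call the centres of the kept balls *roots*. There are at most $3/\lambda$ of them.

Let $g(v)$ be the distance from $v$ to the nearest root. Then $g(v)\le2r(v)$, so the open ball of radius $g(v)/2$ around $v$ has mass at most $\lambda$.

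Apply Lemma 5 to a shortest-path forest grown from the roots. Put into $P$ every root on the resulting paths. Divide the other vertices of each path into $O(\log(nW))$ groups, so that within each group $g$ lies in an interval $[t,9t/8)$. Put one vertex $p$ of each group into $P$.

The group lies within distance $t/8$ of $p$, and the open ball of radius $t/2$ around $p$ has mass at most $\lambda$. Averaging over radii in $(t/8,t/2)$, we find a ball around $p$ such that the edges with exactly one end in it have total weight at most $8\lambda/(3t)$. Put these edges into $F$, unless they are already there, and join their inner ends to $p$ by shortest paths. This adds at most $4\lambda/3$ to $\sum_f\mathrm{load}(f)\ell_f$.

A component of $G-F-P$ either lies in one of these balls or avoids the paths of Lemma 5. In the first case it has at most $\lambda n$ vertices, and in the second at most $n/2$.

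There are $O(\lambda^{-1/2}\log(nW))$ groups in all. Taking $\sqrt\lambda$ to be a small constant times $\eta/\log(nW)$ proves the lemma. ∎

The paths of Lemma 5 can be found by exhaustive search. So this portal cut can be computed in time $n^{O(\log(nW)/\eta)}$, times a polynomial in the size of the data.

**Completing the proof of Theorem 2(a).** Put $\eta=\delta/(4\log_2 2n)$. Consider the linear system in $\ell$ given by $\ell\ge0$, $\sum_ew_e\ell_e=1$, and
$$\sum_f\mathrm{load}(f)\,\ell_f\ge2\eta$$
for every portal cut of the size in Lemma 6. That lemma shows that the system is infeasible and supplies a separation oracle. After polynomially many calls, the ellipsoid method [15] produces a list of portal cuts whose inequalities are already infeasible.

Given any $x$, apply this to the lengths $\ell_{uv}=\rho(x_u,x_v)$. Some listed cut then satisfies $\sum_f\mathrm{load}(f)\ell_f\le2\eta S(x)$.

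For a listed cut, replace the cost of each $e=uv\in F$ by
$$w_e\big(\rho(x_u,x_{p(e)})+\rho(x_{p(e)},x_v)\big).$$
By the triangle inequality, this never lowers the energy. If $\pi_e$ starts at $u$, the increase on $e$ is at most $2w_e\rho(x_u,x_{p(e)})$. For the cut chosen above, the total increase at $x$ is therefore at most $4\eta S(x)$.

Try every listed cut and every labelling of $P$. Once $P$ is labelled, the modified energy splits over the components of $G-F-P$. Each component is a problem of the same kind, with new node costs and at most half as many vertices. Solve these recursively with the same $\eta$, and keep the best assignment found.

The components share no edges, so each level of the recursion loses at most $4\eta S(x)$. The total loss is at most $\delta S(x)\le\delta\mathcal E(x)$.

The depth is at most $\log_2 n$, and $|P|=O(\log^3(nW)/\delta)$. Each call has $N^{O(1)}|\Sigma|^{|P|}$ branches. This gives the stated running time. ∎

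**Completing the proof of Theorem 2(b).** We reduce from 3-colouring of a connected planar graph $H$ with $k$ edges, which is NP-hard [14]. Let $q=\lceil k^{2/(\gamma-1)}\rceil$. Replace each edge of $H$ by a path of $2q$ edges of weight one.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. The labels are the following points of $\mathbb R^3\times\mathbb R^3$.

- At a vertex of $H$, the allowed labels are the points $(\mathbf e_a,\mathbf e_a)$.
- At position $j$ of a path, with $1\le j\le q$, they are the points $\big(\mathbf e_a,\ \mathbf e_a+\frac jq(\mathbf e_b-\mathbf e_a)\big)$ with $a\ne b$.
- At position $q+j$, with $1\le j<q$, they are the points $\big(\mathbf e_a+\frac jq(\mathbf e_b-\mathbf e_a),\ \mathbf e_b\big)$ with $a\ne b$.

An allowed label has node cost 0, and any other label has node cost 1.

A proper colouring gives an assignment of energy $2qk(\sqrt2/q)^\gamma=O_\gamma(1/k)$.

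Conversely, suppose an assignment has energy less than 1. Then all its labels are allowed, and adjacent labels are at distance less than 1. The first component of the label is therefore constant on the first half of each path, and the second component is constant on the second half. The two components differ at the midpoint, so the ends of the path receive different colours.

It is thus NP-hard to distinguish energy $O_\gamma(1/k)$ from energy at least 1. The number of vertices is polynomial in $k$, which proves the claim. ∎

## 7 Conclusion

On planar graphs, partitioning and merging can achieve an error proportional to the variation of the optimum, in place of the weight of the whole graph. For penalties $\rho^\gamma$ over an arbitrary label metric, this gives a polynomial-time approximation scheme for every $\gamma<1$, while every $\gamma>1$ is hard to approximate. Whether the quasi-polynomial scheme at $\gamma=1$ can be made polynomial for all metrics is left open.
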